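# A Short Proof of Optimality for Automated Alphabet Abstraction Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning procedure of Howar, Steffen and Merten refines an abstraction of the input alphabet whenever that abstraction causes non-determinism. Their main theorem concerns a deterministic system and a perfect equivalence oracle ranging over concrete input words. It states that, if the procedure terminates, it returns a correct automaton over the coarsest determinism preserving refinement of the initial abstraction. In this paper, we prove this theorem in a few lines by inspecting only the returned result. The proof uses neither the decomposition of counterexamples, nor an operator on partitions, nor the correctness of classical automata learning. It applies to every learner that refines the initial abstraction solely by testing letters on the system.

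## 1 Introduction

Real systems accept far more inputs than a learning algorithm can try. One therefore groups the inputs into classes and learns an automaton over these classes. The grouping is delicate: classes that are too large make a deterministic system look non-deterministic, and classes that are too small fill the model with irrelevant distinctions. Howar, Steffen and Merten [3] let the learner find the grouping itself. Their main result, Theorem 1 of [3], says that with a deterministic system and a perfect equivalence oracle, a terminating run avoids both defects.

Their proof follows the course of the algorithm and has three ingredients. Counterexamples that expose non-determinism are decomposed into witnesses (their Lemma 1). The refinement operator of a witness is shown to preserve the upper bounds of the set of all determinism preserving refinements (their Lemma 2). Finally, the correctness of classical automata learning is invoked.

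In this paper we show that it suffices to look at the result. The final abstraction is fine enough because the oracle has accepted a model that reads only abstract letters. It is coarse enough because it classifies letters by running them on the system, and no such test can separate letters that a determinism preserving abstraction identifies. Thus the first and third ingredients disappear, and the second becomes a three-line lemma that does not mention the algorithm.

**Related Work:** The theorem and the procedure are due to [3]. The substitution of one letter in a fixed context, on which our lemma rests, is also the core of their Lemma 2. Our *twin* relation is their middle congruence, intersected with the initial abstraction. For acceptors, this is Myhill's two-sided congruence (see [8]) restricted to letters. Reading correctness off the oracle's last answer, and minimality off distinguishing tests, is the pattern of Angluin's argument for states [1]. We claim none of these ideas. Our contribution is the observation that they alone prove the theorem, with no analysis of the learner's progress.

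Later work treats state-local abstractions [6], symbolic automata [2,5,7], and representative inputs for known sets of guards [4]. These settings differ from the present one, and we are not aware of another proof of the theorem considered here. Our comparison of proofs is therefore with [3]; in particular, we have not compared our argument with the proofs in [6].

**Outline:** Section 2 recalls the procedure and the notion of a coarsest determinism preserving abstraction. Section 3 contains the proof. Section 4 illustrates it and shows why its two premises are needed, before we conclude in Section 5.

## 2 Alphabet Abstractions and Their Refinement

All we need of a deterministic system is that its response is a function of its input.

**Definition 1 (Behavior).** A *behavior* over a nonempty alphabet $\Sigma$ is a function $f:\Sigma^*\to O$, where $O$ is a set of observations.

For an acceptor, $f(w)$ tells whether $w$ is accepted. For a Mealy machine, $f(w)$ may be taken to be the output word, or its last symbol (with a dummy value for the empty word). This covers the countable automata and countable Mealy machines of [3]. We make no assumption on the size of $\Sigma$, of $O$, or of the state space.

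**Definition 2 (Abstraction).** An *abstraction* is a surjective map $\beta:\Sigma\to\Sigma_\beta$, extended to words letter by letter. Its *classes* are the preimages of the abstract letters. An abstraction $\eta$ *refines* $\beta$ if $\eta(c)=\eta(c')$ implies $\beta(c)=\beta(c')$ for all $c,c'\in\Sigma$.

Equivalently, $\beta=g\circ\eta$ for some map $g$, which is the formulation used in [3]. From now on we fix a behavior $f$ and an initial abstraction $\alpha$.

### 2.1 A Sketch of the Learning Procedure

The procedure of [3] maintains an abstraction $\beta$, initially $\alpha$, and one representative $\hat c$ for the class of each letter $c$. We write $\hat w$ for the word obtained from $w$ by replacing each letter with its representative. A classical learner, querying $f$ on words of representatives, proposes an automaton $H$ over $\Sigma_\beta$. We write $H(x)$ for its response to an abstract word $x$.

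As in [3, Section 3], counterexamples may contain arbitrary concrete letters. A *perfect equivalence oracle* thus accepts the pair $(\beta,H)$ exactly when

$$H(\beta(w))=f(w)\qquad\text{for all } w\in\Sigma^*. \tag{1}$$

The procedure terminates when the oracle accepts. Otherwise it receives a word $w$ violating (1), and there are two cases.

- If $f(\hat w)=f(w)$, then $\hat w$ also violates (1), and it is passed to the classical learner.
- If $f(\hat w)\ne f(w)$, then $w$ is turned into $\hat w$ one letter at a time. The response changes at some step, which yields words $p,d$ and a letter $e$ with $f(ped)\neq f(p\hat ed)$. The class $K$ of $e$ is then *cut* into

$$\{c\in K: f(pcd)=f(ped)\}\quad\text{and}\quad\{c\in K: f(pcd)\neq f(ped)\}. \tag{2}$$

The first part of a cut is represented by $e$, and the second by the old representative. Our proof will use only (1) and the fact that $\beta$ arises from $\alpha$ by cuts of the form (2). It does not matter how $p$, $e$, $d$ or $H$ were found.

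### 2.2 The Coarsest Determinism Preserving Abstraction

**Definition 3 (Admissibility).** An abstraction $\eta$ *preserves determinism* if $\eta(v)=\eta(w)$ implies $f(v)=f(w)$ for all $v,w\in\Sigma^*$. It is *admissible* if it preserves determinism and refines $\alpha$. An admissible abstraction is *coarsest* if every admissible abstraction refines it.

Two coarsest admissible abstractions refine each other and hence have the same classes. The following statement comprises Corollaries 1 and 2 of [3]. It is not needed for the main theorem, and we will derive it from the same lemma, without reference to any run of the procedure.

**Corollary 1 (Existence).** *For every behavior $f$ and every abstraction $\alpha$, there is a coarsest admissible abstraction.*

## 3 Optimality of the Learned Abstraction

The proof revolves around the pairs of letters that the learner has no means of telling apart.

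**Definition 4 (Twins).** Letters $c,c'$ are *twins* if $\alpha(c)=\alpha(c')$ and $f(pcd)=f(pc'd)$ for all $p,d\in\Sigma^*$.

**Lemma 1.** *If $\beta$ maps twins to the same abstract letter, then every admissible abstraction refines $\beta$.*

**Proof:** Let $\eta$ be admissible and $\eta(c)=\eta(c')$. Then $\alpha(c)=\alpha(c')$. Moreover, for all $p,d$ we have $\eta(pcd)=\eta(pc'd)$, and hence $f(pcd)=f(pc'd)$. So $c$ and $c'$ are twins, and $\beta(c)=\beta(c')$. □

**Theorem 1 (Optimality; [3, Theorem 1]).** *Let $f$ be the behavior of a deterministic system and $\alpha$ an abstraction of its input alphabet. Suppose that the procedure, run with a perfect equivalence oracle, terminates with $(\beta,H)$. Then:*

1. *$\beta$ is the coarsest refinement of $\alpha$ that preserves determinism.*
2. *$H$ is indistinguishable from the system under $\beta$: for every abstract word $x$, the system responds with $H(x)$ to every concrete word $w$ with $\beta(w)=x$.*

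**Proof:** The oracle has accepted, so (1) holds. This is the second claim. It also shows that $f(w)$ depends only on $\beta(w)$, so $\beta$ preserves determinism. As $\beta$ arises from $\alpha$ by cuts, it refines $\alpha$ and is thus admissible.

By (2), the class of a letter $c$ is determined by $\alpha(c)$ and by values of the form $f(pcd)$. Twins agree on all of these, so $\beta$ maps them to the same abstract letter. By Lemma 1, $\beta$ is coarsest. □

This completes the proof of the main theorem. The remainder of the section records what else the lemma gives.

**Proof of Corollary 1:** Being twins is an equivalence relation. Let $\tau$ map each letter to its equivalence class; then $\tau$ refines $\alpha$. If $\tau(v)=\tau(w)$, we can turn $v$ into $w$ by exchanging one letter at a time for a twin, and no such exchange alters $f$. So $\tau$ is admissible, and it is coarsest by Lemma 1. □

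*Other learners.* The proof of Theorem 1 applies to any pair $(\beta,H)$ that satisfies (1) and in which $\beta$ refines $\alpha$ without separating twins. A learner may therefore test letters in arbitrary contexts, cut many classes at once, or discard its cuts and start again. The condition on twins cannot be weakened, since by the last proof the classes of the coarsest admissible abstraction are exactly the twin classes.

*Intermediate abstractions.* The second paragraph of the proof of Theorem 1 shows, without using the oracle, that no abstraction occurring in a run separates twins. Every cut adds one class. So if there are finitely many twin classes, say $k$, a run makes at most $k-|\Sigma_\alpha|$ cuts. After the last cut, the run is a classical learning process over a fixed finite alphabet. The classical theory is needed to show that this process ends and to count its queries, as in Theorem 2 of [3]. Neither question is part of Theorem 1, and we do not treat them here.

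## 4 An Example Run

We use a reduced version of the protocol entity in [3]. The inputs are the natural numbers, and the system keeps an unbounded counter, initially $0$. If an input has the parity of the counter, the system answers $\mathit{ok}$ and increments the counter. Otherwise it answers $\mathit{no}$ and leaves the counter unchanged. Let $f$ return the output word, and let $\alpha$ have a single class, represented by $0$.

The first hypothesis answers $\mathit{ok}$ once and $\mathit{no}$ ever after. Suppose that the oracle returns the word $4\cdot7$. Replacing its letters by the representative gives:

| input | response |
|---|---|
| $4\cdot 7$ | $\mathit{ok}\ \mathit{ok}$ |
| $0\cdot 7$ | $\mathit{ok}\ \mathit{ok}$ |
| $0\cdot 0$ | $\mathit{ok}\ \mathit{no}$ |

The procedure cuts with $p=0$, $e=7$ and $d=\varepsilon$, which separates the odd from the even numbers. The next hypothesis tracks the parity of the counter in two states and is accepted. Acceptance shows that the parity of the inputs determines the response. As the abstraction is computed by the test $c\mapsto f(0\cdot c)$, Lemma 1 shows that it makes no superfluous distinction.

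The example also shows that both premises of the proof are needed. An oracle that checked only words of representatives would accept the first hypothesis, although $f(0)\ne f(1)$ shows that $\alpha$ does not preserve determinism. A learner that inspected the numbers themselves and classified them modulo $4$ could satisfy (1). However, it would separate the twins $0$ and $2$, and its abstraction would not be coarsest.

## 5 Conclusion

We have given a short, self-contained proof of the optimality theorem of [3] under its original assumptions: a deterministic system, a perfect equivalence oracle, and a terminating run. Acceptance makes the behavior a function of the learned abstraction, and the learned abstraction is a function of $\alpha$ and of tests of that behavior. These two facts force it to be the coarsest determinism preserving refinement of $\alpha$. Under the same assumptions, one may therefore replace the classical learner or the treatment of counterexamples without proving optimality anew, as long as the abstraction refines $\alpha$ by tests alone.
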